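# The Trade-off between Distance and Exploitability in Symmetric Congestion Games under Noisy Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how close to the symmetric equilibrium, and at the same time how hard to exploit, the strategies of learners in an atomic symmetric congestion game can be. Latency increments are at least a small known constant, and players observe the loads and noisy bounded costs of the resources they use. Guarantees are in expectation, hold at every round, and are uniform over games.

Michou, Kontalexi and Fotakis obtain squared distance $O(t^{-2/3})$, exploitability $O(t^{-1/3})$ and self-play regret $O(T^{2/3})$. We show that under noise these rates are jointly optimal. On every nontrivial strategy set, any dynamics with squared distance $O(t^{-2/3})$, even a centralized one, has exploitability $\Omega(t^{-1/3})$ and absolute regret $\Omega(T^{2/3})$.

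However, a logarithmic factor in distance buys a polynomial factor in exploitability. For every regular exploitability target $\varepsilon(t)$ between $t^{-1/2}$ and $t^{-1/3}$, the optimal squared distance has order
$$\left(\frac{1+\log\big(t^{-1/3}/\varepsilon(t)\big)}{t}\right)^{2/3},$$
and a decentralized algorithm attains it. For centralized learners on a two-link family and targets $\varepsilon(t)=o(t^{-1/3})$, we also determine the leading constant.

## 1 Introduction

Congestion games describe agents who share resources that slow down as more of them are served (Rosenthal, 1973). When all players have the same strategy set and latencies strictly increase, the game has exactly one symmetric mixed equilibrium in terms of resource marginals. It is a natural target for learning, because it requires no agreement on who takes which role.

Michou, Kontalexi and Fotakis (2026), henceforth MKF, show that independent players can learn this equilibrium from the costs and loads of the resources they select. Their consensus-regularized gradient method has expected squared distance $O(t^{-2/3})$ at every round $t$. From this they deduce exploitability $O(t^{-1/3})$ and self-play regret $O(T^{2/3})$. Their analysis also covers noisy costs. They show that the first two rates are tight for their exploration schedule, which leaves open what other algorithms can do.

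The last two bounds come from a Lipschitz estimate applied to the first, so one might expect to improve them at no cost. This raises the question of which pairs of rates for distance and exploitability can be attained together.

**Contribution and techniques.** We answer this question for random costs in $[0,1]$ and latency increments of at least a known $\delta$. Our lower bounds apply to every number of players $n\ge2$, every $\delta\le 1/(4(n-1))$, and every strategy set in which no strategy is contained in all the others. They allow centralized learners and arbitrarily small positive noise. The table shows three points of the resulting frontier. Each distance rate is attained and cannot be replaced by a smaller order.

| Exploitability | Self-play regret | Optimal squared distance |
|---|---|---|
| $O(t^{-1/3})$ | $O(T^{2/3})$ | $t^{-2/3}$, attained by MKF |
| $O(t^{-1/3}/\log t)$ | $O(T^{2/3}/\log T)$ | $(\log\log t/t)^{2/3}$ |
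| $O(t^{-1/2})$ | $O(T^{1/2})$ | $(\log t/t)^{2/3}$ |

The lower bound (Theorem 3.2) starts from a game in which an unused strategy ties with the equilibrium strategy. Players who stay within distance $d$ of equilibrium sample it only $O(td)$ times. If it is in fact cheaper by an amount of order $d$, they fail to notice with probability $\exp(-O(td^3))$. Each of them can then gain order $d$ by deviating.

The upper bound (Theorem 4.3) uses an asymmetry between the two possible errors. Underusing a rare strategy by $d$ creates a deviation gain of order $d$, whereas overusing it creates a gain of only second order. Our players therefore overuse uncertain resources by a calibrated amount. Each solves her own optimistic affine model of the game, with slopes estimated from the loads. Lemma 4.2 shows that these separately computed solutions combine into a profile of low exploitability. The constants are polynomial in $n$, the number of resources and $1/\delta$.

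For centralized learners on a two-link family, Theorem 3.4 identifies the leading constant $\Lambda^\star$. There, a squared-distance budget $\Lambda(\log t/t)^{2/3}$ permits every exploitability exponent below
$$\min\left\{\tfrac12,\ \tfrac13+(\Lambda/\Lambda^\star)^{3/2}\right\}$$
and none above it. Thus the constant in one guarantee determines the exponent in the other.

### 1.1 Related work

**Learning in congestion games.** We use the random-cost model of Cui et al. (2022), with loads observed as in MKF. Cui et al. bound cumulative exploitability in general congestion games by $\widetilde O(T^{1/2})$ for a centralized optimistic algorithm and by $\widetilde O(T^{5/6})$ for a decentralized one. Panageas et al. (2023) obtain time-averaged exploitability $O(T^{-1/5})$ by gradient steps on shrunken marginal polytopes. These results do not control every round. We take the structural results and the consensus step from MKF, and we optimize over a shrunken polytope as Panageas et al. do.

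**Lower bounds for last-iterate convergence.** The closest lower bound is due to Fiegel et al. (2025). For uncoupled bandit learning in zero-sum games, they rule out $L^p$ rates faster than $t^{-1/(2+p)}$ for $p\in(0,2]$. The idea that convergence deprives a learner of information appears there. In that setting, observing the opponent's actions permits faster rates (Hait et al., 2026; Zhang, 2026). Our obstruction persists when all observations are shared, and it concerns a conflict between two criteria.

**Risk trade-offs and optimism.** Logarithmic penalties for meeting two risk requirements are known in nonparametric estimation (Brown and Low, 1996; Cai et al., 2007). Here the estimate also controls the sample size. Our changes of measure follow Lai and Robbins (1985) and Garivier et al. (2019). Lowering the confidence level of frequently sampled options is an idea of Audibert and Bubeck (2009).

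## 2 Model and Preliminaries

**Game and marginals.** The $n\ge2$ players share a strategy set $\mathcal P\subseteq2^{\mathcal E}$, where $|\mathcal E|=m$. We discard resources that lie in all strategies or in none, since they affect neither distances nor deviation gains. We call $\mathcal P$ *nontrivial* if no strategy is contained in all the others. Otherwise that strategy is dominant and there is nothing to learn.

A mixed strategy is represented by its marginal in $\mathcal X=\operatorname{conv}\{\mathbf 1_p:p\in\mathcal P\}$. Given $x\in\mathcal X^n$, the players sample independently. Let $Z_{i,e}$ indicate that player $i$ uses $e$, and let $L_e=\sum_iZ_{i,e}$. The opponents' average is $a_i(x)=\frac1{n-1}\sum_{j\ne i}x_j$. Unmarked norms are Euclidean.

**Latencies and feedback.** The latencies $c_e:\{1,\dots,n\}\to[0,1]$ satisfy $c_e(\ell+1)-c_e(\ell)\ge\delta>0$. Put $\lambda=(n-1)\delta\le1$. In each round, each used resource draws a fresh cost $C_e\in[0,1]$ with mean $c_e(L_e)$, from a law depending only on $e$ and $L_e$. Its users observe $(C_e,L_e)$. The players know $n$, $\mathcal P$ and $\delta$.

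A *dynamics* chooses the profile $x^t$ of round $t$ from past observations and internal randomness. It is *decentralized* if each player uses only her own. A *centralized* dynamics may pool everything.

**Expected costs and performance measures.** Let $g_{i,e}(x)=\mathbb E\,c_e(1+\sum_{j\ne i}Z_{j,e})$. This function is multilinear in $(x_{j,e})_{j\ne i}$. Its first partial derivatives are expected increments of $c_e$, so they lie in $[\delta,1]$. Its second partial derivatives lie in $[-1,1]$. In particular,
$$\|g_i(x)-g_i(x')\|_1\le\sum_{j\ne i}\|x_j-x'_j\|_1.\tag{1}$$
Exploitability is defined by
$$\operatorname{gap}_i(x)=\max_{u\in\mathcal X}\langle g_i(x),x_i-u\rangle,\qquad \operatorname{Expl}(x)=\max_i\operatorname{gap}_i(x).$$
With $f^t_{i,e}=c_e(1+\sum_{j\ne i}Z^t_{j,e})$, the realized regret is $R_i(T)=\max_{u\in\mathcal X}\sum_{t\le T}\langle f_i^t,Z_i^t-u\rangle$. Like MKF, we measure it by $\mathbb E|R_i(T)|$.

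**Results of MKF.** We use the following facts.

- **(F1)** (Propositions 3.1 and 3.2.) The map $y\mapsto g_i(y,\dots,y)$ is the gradient of a $\lambda$-strongly convex function on $\mathcal X$. Its minimizer $y^\star$ gives the unique symmetric equilibrium $x^\star=(y^\star,\dots,y^\star)$. With $g^\star=g_i(x^\star)$,
$$\langle g^\star,u-y^\star\rangle\ge0\qquad\text{for all }u\in\mathcal X.\tag{2}$$
- **(F2)** (Theorem 3.3, its proof and Section 4.2, with penalty $\rho=n$.) The consensus-regularized potential $F$ has gradient $\nabla_iF(x)=g_i(x)+(n-1)(x_i-a_i(x))$. On $\mathcal X^n$, its Hessian has all eigenvalues in $[\lambda,2n]$ and its minimizer is $x^\star$.

MKF state their rates for deterministic costs. Observed costs enter their proofs only through the mean and second-moment bounds of their Lemma 4.1. Both are unchanged when $c_e(L_e)$ is replaced by $C_e$, so their rates hold in our model.

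**Admissible rates.** A function $\varepsilon:[1,\infty)\to(0,1]$ is *admissible* if $\varepsilon(1)=1$, $t^{1/3}\varepsilon(t)$ is nonincreasing, and $t^{1/2}\varepsilon(t)$ is nondecreasing. Define
$$K(t)=1+\log\frac{t^{-1/3}}{\varepsilon(t)},\qquad d(t)=\left(\frac{K(t)}t\right)^{1/3}.$$
Then $\varepsilon(t)=t^{-1/3}\exp(1-K(t))\ge t^{-1/2}$, and
$$K(1)=1,\qquad 0\le K(t)-K(s)\le\tfrac16\log(t/s)\quad\text{for }s\le t.\tag{3}$$
Hence $d$ is nonincreasing and $\sum_{s\le t}d(s)\le\frac32t\,d(t)$.

## 3 The Cost of Staying Close to Equilibrium

Throughout this section, $\mathcal P$ is nontrivial, so $m\ge2$. We assume $\lambda\le1/4$ and fix a noise amplitude $0<\sigma\le1/(2m)$.

Let $p$ be a strategy of minimum cardinality. Every other strategy contains a resource outside $p$. Let $p'$ attain
$$\varrho=\max_{p''\in\mathcal P\setminus\{p\}}\frac{|p\setminus p''|}{|p''\setminus p|}\in[1/m,1].$$
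For $\theta\in[0,\sigma/2]$, the game $G_\theta$ has the following costs at load $\ell$:
$$C_e=\tfrac12-\delta(n-\ell)\quad(e\in p),\qquad C_e=\tfrac\varrho2+\delta(\ell-1)-\sigma\chi\quad(e\notin p).$$
Each $\chi\in\{-1,1\}$ is a fresh random sign with mean $\theta/\sigma$. All costs lie in $[0,1]$ and all latency increments equal $\delta$. Only the signs carry information about $\theta$.

Write $\mathbb P_\theta$ and $\mathbb E_\theta$ for probability and expectation in $G_\theta$. Let $x^\circ=(\mathbf 1_p,\dots,\mathbf 1_p)$, and let $N_t$ be the number of signs drawn in the first $t$ rounds.

**Lemma 3.1.** *The symmetric equilibrium of $G_0$ is $x^\circ$. In $G_\theta$, for every profile $x$ and player $i$,*
$$\operatorname{Expl}(x)\ge\theta-\|x-x^\circ\|_1,\qquad\|x^\star-x^\circ\|_1\ge\theta,\qquad R_i(t)\ge\theta t-(m+1)N_t.$$

*Proof.* At $x^\circ$, a deviation to $p''$ gains $\frac12|p\setminus p''|-(\frac\varrho2-\theta)|p''\setminus p|$. This is nonpositive when $\theta=0$, and it is at least $\theta$ when $p''=p'$. By (1),
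$$\langle g_1(x),x_1-\mathbf 1_{p'}\rangle\ge\langle g_1(x^\circ),\mathbf 1_p-\mathbf 1_{p'}\rangle-\|x_1-\mathbf 1_p\|_1-\|g_1(x)-g_1(x^\circ)\|_1\ge\theta-\|x-x^\circ\|_1.$$
This gives the first inequality, and taking $x=x^\star$ gives the second.

Everyone plays $p$ in all but at most $N_t$ rounds. Switching to $p'$ gains at least $\theta$ in those rounds and loses at most $m$ in each other round. This gives the third. ∎

The next theorem assumes a distance guarantee in the single game $G_0$.

**Theorem 3.2 (Trade-off).** *Let $\varepsilon$ be admissible. Suppose a possibly centralized dynamics satisfies*
$$\limsup_{t\to\infty}\ \mathbb E_0\|x^t-x^\circ\|^2/d(t)^2<\Lambda.$$
*Then for every sufficiently large $t$ there is $\theta\in[0,\sigma/2]$ such that*
$$\mathbb P_\theta\Big(\min\big\{\operatorname{Expl}(x^t),\ \|x^t-x^\star\|,\ \min_iR_i(t)/t\big\}\ge\sqrt\Lambda\,d(t)\Big)\ge\tfrac14\exp\big(-C_0\Lambda^{3/2}K(t)\big),$$
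*where $C_0=432\,m^2(nm)^{3/2}/\sigma^2$.*

*Proof.* Let $\Delta=\frac32\sqrt{nm\Lambda}\,d(t)$. Given $x^s$, the expected number of signs drawn in round $s$ is at most $\|x^s-x^\circ\|_1\le\sqrt{nm}\,\|x^s-x^\circ\|$. Since $\sum_{s\le t}d(s)\le\frac32t\,d(t)$ and $t\,d(t)\to\infty$, the hypothesis gives, for large $t$,
$$\mathbb E_0\|x^t-x^\circ\|_1\le\Delta,\qquad\mathbb E_0N_t\le t\Delta.$$
By Markov's inequality, the event
$$\mathcal H=\{\|x^t-x^\circ\|_1\le4\Delta,\ N_t\le4t\Delta\}$$
has $\mathbb P_0(\mathcal H)\ge1/2$.

Take $\theta=8m\Delta$, which is at most $\sigma/2$ for large $t$. The relative entropy between a sign in $G_0$ and a sign in $G_\theta$ is $-\frac12\log(1-\theta^2/\sigma^2)\le\theta^2/\sigma^2$. By the chain rule, the laws of the history through round $t$ satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac{\theta^2}{\sigma^2}\,\mathbb E_0N_t\le\frac{64m^2t\Delta^3}{\sigma^2}=\tfrac12C_0\Lambda^{3/2}K(t).$$
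Data processing gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\ge\frac12\log(1/\mathbb P_\theta(\mathcal H))-\log2$. Therefore $\mathbb P_\theta(\mathcal H)\ge\frac14\exp(-C_0\Lambda^{3/2}K(t))$.

On $\mathcal H$, Lemma 3.1 shows that $\operatorname{Expl}(x^t)$, $\|x^t-x^\star\|_1$ and every $R_i(t)/t$ are at least $\Delta$. Finally, $\Delta/\sqrt{nm}\ge\sqrt\Lambda\,d(t)$. ∎

For a given dynamics, define
$$\mathsf D(t)=\sup_\theta\mathbb E_\theta\|x^t-x^\star\|^2,\qquad\mathsf E(t)=\sup_\theta\mathbb E_\theta\operatorname{Expl}(x^t),\qquad\mathsf R(t)=\sup_\theta\mathbb E_\theta|R_1(t)|.$$

**Corollary 3.3.** *Every dynamics satisfies the following.*

1. *If $\mathsf D(t)=O(t^{-2/3})$, then $\mathsf D(t)=\Omega(t^{-2/3})$, $\mathsf E(t)=\Omega(t^{-1/3})$ and $\mathsf R(t)=\Omega(t^{2/3})$.*
2. *If $\varepsilon$ is admissible and either $\mathsf E(t)=O(\varepsilon(t))$ or $\mathsf R(t)=O(t\,\varepsilon(t))$, then $\limsup_t\mathsf D(t)/d(t)^2>0$.*
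3. *If $\mathsf D(t)\to0$, then $\mathsf E(t)=\Omega(t^{-1/2})$.*

*Proof.* Part 1 is Theorem 3.2 with $K\equiv1$. It implies part 2 when $K$ is bounded. Suppose that $K\to\infty$ and $\mathsf D(t)=o(d(t)^2)$. Apply the theorem with $C_0\Lambda^{3/2}=1/2$. Both $\mathsf E(t)$ and $\mathsf R(t)/t$ are then $\Omega(t^{-1/3}\exp(-K(t)/2))$, which is not $O(\varepsilon(t))$.

For part 3, let $\operatorname{out}(y)=\sum_{e\notin p}y_e$. Any distribution with marginal $y$ gives $p$ weight at least $1-\operatorname{out}(y)$. Hence $\|y-\mathbf 1_p\|_1\le m\operatorname{out}(y)$, and Lemma 3.1 gives $\operatorname{out}(y^\star)\ge\theta/(nm)$ in $G_\theta$. Adding the inequalities (2) for $G_0$ and $G_\theta$ and using (F1) gives $\lambda\|y^\star-\mathbf 1_p\|^2\le\theta\operatorname{out}(y^\star)$. Thus $\operatorname{out}(y^\star)\le m\theta/\lambda$.

Set $\theta_0=\min\{\sigma/4,\lambda/(8m)\}$ and $\theta_\pm=\theta_0\pm\sigma/(4\sqrt{mt})$. In both games $G_{\theta_\pm}$, the event
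$$\theta_0/(2nm)\le\operatorname{out}(x_1^t)\le1/2$$
has probability tending to one. On this event, both $\mathbf 1_p$ and $2x_1^t-\mathbf 1_p$ lie in $\mathcal X$. Therefore $\operatorname{gap}_1(x^t)\ge|\langle g_1(x^t),x_1^t-\mathbf 1_p\rangle|$. This inner product differs between the two games by $(\theta_+-\theta_-)\operatorname{out}(x_1^t)$, so the two gaps sum to $\Omega(t^{-1/2})$.

At most $mt$ signs are drawn, and each contributes relative entropy at most $1/(3mt)$. By Pinsker's inequality, the two laws share mass at least $1/2$. Integrating the sum of the gaps over this shared mass proves the claim. ∎

**Two-link special case.** For two parallel links, the optimal constant can be computed.

**Theorem 3.4 (Sharp constant).** *Let $\mathcal P=\{\{A\},\{B\}\}$ and assume also that $\sigma\le2\lambda$. Let $\varepsilon$ be admissible with $K(t)\to\infty$. Among centralized dynamics for the family $(G_\theta)$ with $\mathsf E(t)=O(\varepsilon(t))$, the infimum of $\limsup_t\mathsf D(t)/d(t)^2$ equals*
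$$\Lambda^\star=2n\left(\frac{\sigma^2}{3n\lambda^2}\right)^{2/3}.$$

The proof is in Appendix B. The exponent formula in the introduction follows by taking $\varepsilon(t)=t^{-1/3-\kappa}$ with $0<\kappa\le1/6$ and using Corollary 3.3(3).

## 4 Optimistic Learning and Convergence

We now attain the lower bound in every game of Section 2. In this section and Appendix A, $O(\cdot)$ hides a factor polynomial in $n$, $m$ and $1/\delta$. The notation $\widetilde O(\cdot)$ also hides a fixed power of the logarithm of the epoch length. "Large" means above a threshold polynomial in $n$, $m$ and $1/\delta$.

The players estimate the linearization of the game at equilibrium. For any $j\ne i$, define
$$\beta_e=(n-1)\frac{\partial g_{i,e}}{\partial x_{j,e}}(x^\star)\in[\lambda,n],\qquad h_e(y)=g^\star_e+\beta_e(y_e-y^\star_e).$$
Taylor's theorem and the bound on second derivatives give
$$\|g_i(x)-h(a_i(x))\|_1\le n\|x-x^\star\|^2.\tag{4}$$

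### 4.1 Estimation and Learning Algorithm

Fix an admissible $\varepsilon$, and let $\alpha=\lambda/(2n)$ and $\tau_k=(1+\alpha)^k$. Epoch $k=0,1,\dots$ lasts $\lceil\tau_k\rceil$ rounds, during which the profile $x^{(k)}$ is fixed. Write $D_k=\|x^{(k)}-x^\star\|$. The schedules are
$$\mu_k=\tfrac14\tau_k^{-1/2},\qquad\gamma_k=\tfrac14d(\tau_k),\qquad r_k=\tau_k^{-2/9},\qquad s_k=\tau_k^{-1/5}.$$
Here $\mu_k$ is the weight of exploration over all resources, and $\gamma_k$ is the weight of exploration over nearly optimal strategies. The parameter $r_k$ is a step limit and $s_k$ is a cost tolerance.

Each player fixes $q\in\mathcal X$ with all coordinates in $[\frac1{2m},1-\frac1{2m}]$. For example, she may average $2m$ strategies, one containing and one avoiding each resource. We omit the player index on her private quantities.

Suppose player $i$ selects $e$ in $J_e$ rounds of epoch $k$. Let $\hat g_e$ and $\hat a_e$ be her sample means of $C_e$ and $(L_e-1)/(n-1)$, set to zero if $J_e=0$. She groups these observations into disjoint consecutive pairs $(C,L),(C',L')$ and computes
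$$\hat\beta_e=\Pi_{[\lambda,n]}\left((n-1)\frac{\sum(C-C')(L-L')}{\sum(L-L')^2}\right).$$
Here $\Pi$ denotes Euclidean projection, and $\hat\beta_e=\lambda$ if the denominator vanishes. Her confidence width, confidence level and bonus are
$$\omega_e=\frac{n+1}{\sqrt{\tau_kx^{(k)}_{i,e}}},\qquad\kappa_e=\min\Big\{K(\tau_k),\frac1{x^{(k)}_{i,e}}\Big\},\qquad b_e=\omega_e(1+\sqrt{\kappa_e}).$$
Her optimistic model is
$$\hat h_e(y)=\hat g_e+\hat\beta_e(y_e-\hat a_e)-b_e.$$
It is the gradient of a separable, strongly convex quadratic $Q$.

> **Algorithm 1: Calibrated optimistic learning, for player $i$**
>
> Choose any $y\in\mathcal X$ and set $x_i^{(0)}=(1-\mu_0)y+\mu_0q$. For $k=0,1,\dots$:
>
> 1. Play $x_i^{(k)}$ for $\lceil\tau_k\rceil$ rounds and compute $\hat g,\hat a,\hat\beta,b$.
> 2. Let $p_0$ be a cheapest strategy under $\hat g$. For each $e$, let $p_e$ be a cheapest strategy containing $e$. If its cost exceeds that of $p_0$ by more than $s_k$, replace it by $p_0$. Set $w=\frac1m\sum_e\mathbf 1_{p_e}$.
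> 3. Define $M(u)=(1-\mu_{k+1}-\gamma_{k+1})u+\mu_{k+1}q+\gamma_{k+1}w$.
> 4. Compute the optimistic point $v=\arg\min_{u\in\mathcal X}Q(M(u))$.
> 5. Compute the consensus step $z=\Pi_{\mathcal X}\big(x_i^{(k)}-\frac1{2n}[\hat g+(n-1)(x_i^{(k)}-\hat a)]\big)$.
> 6. Move from $z$ toward $v$ by distance $\min\{r_k,\|v-z\|\}$, reaching a point $u$. Set $x_i^{(k+1)}=M(u)$.

The consensus step brings play near equilibrium from any start. After that, with high probability, the step limit is inactive and the players use their optimistic points. Step 4 accounts for the congestion caused by exploration, and its optimality condition is
$$v\in\arg\min_{u\in\mathcal X}\langle\hat h(M(v)),u\rangle.\tag{5}$$
In every epoch,
$$\min\{x^{(k)}_{i,e},\,1-x^{(k)}_{i,e}\}\ge\tau_k^{-1/2}/(8m),\qquad\text{so}\qquad\tau_k^{-1/2}\le\omega_e=O(\tau_k^{-1/4}).\tag{6}$$

**Lemma 4.1 (Estimators).** *Let $\tau=\tau_k$ be large and condition on the history before epoch $k$. Fix $i$ and $e$, write $x=x^{(k)}$, and set*
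$$\xi_e=|\hat g_e-g_{i,e}(x)|+n|\hat a_e-a_{i,e}(x)|,\qquad\mathcal J_e=\{J_e\ge\tau x_{i,e}/2\}.$$

1. *The event $\mathcal J_e$ fails with probability $O(\tau^{-2})$. For all $\zeta\ge0$, $\ \mathbb P(\mathcal J_e,\ \xi_e>\zeta\omega_e)\le4\exp(-\zeta^2)$.*
2. *If $x_{i,e}\ge\gamma_k/m$, then $|\hat\beta_e-\beta_e|=\widetilde O(\tau^{1/4}\omega_e+D_k)$ with probability $1-O(\tau^{-2})$.*

*Proof.* The bound on $J_e$ follows from Chernoff's inequality and (6). Given player $i$'s own actions, her observations of $e$ are i.i.d. The two sample means average $[0,1]$-valued variables with expectations $g_{i,e}(x)$ and $a_{i,e}(x)$. On $\mathcal J_e$, Hoeffding's inequality shows that each errs by more than $\zeta/\sqrt{\tau x_{i,e}}$ with probability at most $2\exp(-\zeta^2)$. This proves part 1.

For part 2, independence of the opponents gives
$$\bar\beta:=\frac{\mathbb E(C-C')(L-L')}{\mathbb E(L-L')^2}=\frac{\sum_{j\ne i}x_{j,e}(1-x_{j,e})\,\partial g_{i,e}(x)/\partial x_{j,e}}{\sum_{j\ne i}x_{j,e}(1-x_{j,e})}.$$
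This is a convex combination of first derivatives. Hence $\bar\beta\in[0,1]$ and $|(n-1)\bar\beta-\beta_e|=O(D_k)$.

Call a pair informative if $L\ne L'$. Conditioning on all but one opponent indicator and using (6) shows that this has probability at least $\tau^{-1/2}/(8m)$. On $\mathcal J_e$ there are at least $\tau x_{i,e}/8$ pairs. Since $\tau^{1/2}x_{i,e}\ge\tau^{1/6}/(4m)$, Chernoff's inequality gives $I\ge\tau^{1/2}x_{i,e}/(128m)$ informative pairs with probability $1-O(\tau^{-2})$.

The variable $(C-C')(L-L')-\bar\beta(L-L')^2$ has mean zero, has absolute value at most $n^2$, and vanishes on uninformative pairs. It therefore has mean zero on informative pairs as well. The denominator of the empirical ratio is at least $I$. By Hoeffding's inequality, with probability $1-O(\tau^{-2})$ this ratio is within $\widetilde O(I^{-1/2})=\widetilde O(\tau^{1/4}\omega_e)$ of $\bar\beta$. Projection onto $[\lambda,n]$ cannot increase the distance to $\beta_e$. ∎

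### 4.2 Last-Iterate Convergence

**From individual solutions to exploitability.** Different players use different data, and their marginals can differ by order $d(t)$. This may be much larger than $\varepsilon(t)$. The next lemma shows that such disagreement matters only to second order. Let
$$\Gamma(y)=\max_{u\in\mathcal X}\langle h(y),y-u\rangle\ge0.$$

**Lemma 4.2.** *For every $x\in\mathcal X^n$, $\ \operatorname{Expl}(x)\le\sum_j\Gamma(x_j)+n\|x-x^\star\|^2$.*

*Proof.* Since $h$ is monotone, for $j\ne i$ and $u\in\mathcal X$ we have
$$\langle h(x_j),x_i-u\rangle\le\langle h(x_j),x_j-u\rangle+\langle h(x_i),x_i-x_j\rangle\le\Gamma(x_j)+\Gamma(x_i).$$
Average over $j\ne i$, use that $h$ is affine, and apply (4). ∎

**Theorem 4.3 (Attaining the frontier).** *Let $\varepsilon$ be admissible, and let all players run Algorithm 1 from arbitrary initial points in any game of Section 2. For every $t\ge1$,*
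$$\mathbb E\|x^t-x^\star\|^2\le C\,d(t)^2,\qquad\mathbb E\operatorname{Expl}(x^t)\le C\,\varepsilon(t),$$
*where $C$ is bounded by a polynomial in $n$, $m$ and $1/\delta$. Moreover, $x^t\to x^\star$ almost surely.*

The proof is in Appendix A. The schedules reflect the following balance. Every nearly optimal resource is sampled at a rate of order at least $\gamma$, so its bonus is $O(\sqrt{K/(\tau\gamma)})$. Exploration moves play by $O(\gamma)$, and the two displacements match at $\gamma\asymp(K/\tau)^{1/3}$. The bonus of a rare resource fails to cover its estimation error with probability $O(\exp(-K))$. This gives the exploitability $\tau^{-1/3}\exp(-K)$.

### 4.3 External Regret

**Corollary 4.4.** *Under the hypotheses of Theorem 4.3, $\mathbb E|R_i(T)|=O(T\varepsilon(T))$ for every player $i$.*

*Proof.* Let $\bar R=\max_{u\in\mathcal X}\sum_{t\le T}\langle g_i(x^t),x_i^t-u\rangle$. As in Appendix C of MKF,
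$$|R_i(T)-\bar R|\le\Big|\sum_t\big(\langle f_i^t,Z_i^t\rangle-\langle g_i(x^t),x_i^t\rangle\big)\Big|+\Big\|\sum_t\big(f_i^t-g_i(x^t)\big)\Big\|_1.$$
Both sums are martingales with bounded increments, and the right side has expectation at most $2m\sqrt T$.

We have $\bar R\le\sum_t\operatorname{Expl}(x^t)$. Taking $u=y^\star$ and using (1) and (2) gives $\bar R\ge-O(\sum_t\|x^t-x^\star\|^2)$. Finally, $d(t)^2=O(\varepsilon(t))$, and $\sum_{t\le T}\varepsilon(t)\le2T\varepsilon(T)$ because $t^{1/2}\varepsilon(t)$ is nondecreasing. ∎

## 5 Discussion and Limitations

Under noise, none of the three rates of MKF can be improved while the distance rate is kept. Giving up a factor $(\log t)^{2/3}$ in squared distance is necessary and sufficient for exploitability $O(t^{-1/2})$. The obstruction comes from aiming at the symmetric equilibrium. In the family of Theorem 3.4 with $n=2$, placing one player on each link is an exact equilibrium for every $\theta$.

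The lower bounds require noise. With deterministic costs, a centralized learner can read every latency value in $nm$ rounds. They also concern guarantees that hold at all rounds and uniformly over games, since the bad game in Theorem 3.2 depends on $t$.

Algorithm 1 needs observed loads and knowledge of $n$ and $\delta$. Its guarantees are for self-play, and the polynomial bounding $C$ has a high degree that we have not optimized. We determine the leading constant only for centralized learners on the two-link family.

## A Proof of Last-Iterate Convergence

*Proof of Theorem 4.3.* Fix $k$ with $\tau_k$ large. We bound the errors in epoch $k+1$. Let $\mathcal A$ be the event that, in every epoch $j$ with $\lfloor k/2\rfloor\le j\le k$ and for all $i,e$:

- $\mathcal J_e$ holds and $\xi_e\le\omega_e\sqrt{2\log\tau_j}$;
- the bound of Lemma 4.1(2) holds if $x^{(j)}_{i,e}\ge\gamma_j/m$.

By Lemma 4.1, $\mathbb P(\mathcal A^c)=O(\sum_{j\ge\lfloor k/2\rfloor}\tau_j^{-2})=O(1/\tau_k)$. We work on $\mathcal A$ until the last step. In each of these epochs, (3) and (6) give
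$$\xi_e,\ b_e=\widetilde O(\tau_j^{-1/4}),\qquad\|M(u)-u\|=O(\gamma_j)=\widetilde O(\tau_j^{-1/3})\quad(u\in\mathcal X).$$
To unroll recursions we use
$$(1-\alpha)^{k/4}\le\tau_k^{-1/4},\qquad\sum_{l<j}(1-\alpha)^{j-1-l}\tau_l^{-c}=O(\tau_j^{-c})\quad(0<c\le\tfrac12).\tag{7}$$
The second bound holds because $(1-\alpha)(1+\alpha)^c\le1-\alpha/2$.

**Step 1: a coarse bound.** By (F2), the map $x\mapsto\Pi_{\mathcal X^n}(x-\nabla F(x)/(2n))$ fixes $x^\star$ and contracts by a factor $1-\alpha$. Each coordinate of the estimated gradient errs by at most $\xi_e$. Hence the profile $\mathbf z$ of consensus steps computed after epoch $j$ satisfies
$$\|\mathbf z-x^\star\|\le(1-\alpha)D_j+\widetilde O(\tau_j^{-1/4}).\tag{8}$$
The step limit then gives $D_{j+1}\le(1-\alpha)D_j+O(r_j)$. Starting from $D_{\lfloor k/2\rfloor}\le\sqrt{nm}$ and using (7), we obtain $D_j=O(r_j)$ for $3k/4\le j\le k$. In these epochs, every player therefore has
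$$\|\hat g-g^\star\|_1=O(r_j),\qquad\|\hat h(y^\star)-g^\star\|_1=O(r_j).\tag{9}$$

**Step 2: the relevant resources are explored.** Let $\mathcal R_j$ be the union of all strategies $p$ with $\langle g^\star,\mathbf 1_p-y^\star\rangle\le s_j/2$. These sets decrease with $j$. We use the following observation.

$(\ast)$ *If $\|f-g^\star\|_1\le s_j/2$, then every minimizer of $\langle f,\cdot\rangle$ over $\mathcal X$ is supported on $\mathcal R_j$.*

Indeed, such a minimizer is a mixture of strategies $p$ with $\langle f,\mathbf 1_p-y^\star\rangle\le0$. Replacing $f$ by $g^\star$ changes this inner product by at most $s_j/2$. In particular, $y^\star$ is supported on $\mathcal R_j$.

For $3k/4\le j\le k$, (9) gives $\|\hat g-g^\star\|_1\le s_j/2$, since $r_j/s_j=\tau_j^{-1/45}$. Thus step 2 of the algorithm keeps $p_e$ for every $e\in\mathcal R_j$. Moreover, every strategy it selects has $g^\star$-cost within $3s_j/2$ of the minimum. Consequently,
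$$x^{(j+1)}_{i,e}\ge\gamma_{j+1}/m\quad(e\in\mathcal R_{j+1}),\qquad\langle g^\star,w-y^\star\rangle\le\tfrac32s_j.\tag{10}$$

**Step 3: accuracy of the optimistic point.** Let $j_1=\lceil3k/4\rceil+1$. Fix an epoch $j_1\le j\le k$ and a player $i$. By (2) and (5), $\langle\hat h(M(v))-g^\star,v-y^\star\rangle\le0$. Expanding $\hat h$ around $y^\star$ and using $\hat\beta_e\in[\lambda,n]$ gives
$$\lambda\|v-y^\star\|^2\le\langle g^\star-\hat h(y^\star),v-y^\star\rangle+n\|M(v)-v\|\,\|v-y^\star\|.$$
Therefore
$$\|v-y^\star\|=O\Big(\gamma_j+\max_{e:\,v_e\ne y^\star_e}|\hat h_e(y^\star)-g^\star_e|\Big).\tag{11}$$
By (9), this is $O(r_j)$. It follows that $\|\hat h(M(v))-g^\star\|_1=O(r_j)$, which is at most $s_j/2$. By (5) and $(\ast)$, $v$ is supported on $\mathcal R_j$. The maximum in (11) thus involves only resources in $\mathcal R_j$.

Write $a=a_i(x^{(j)})$ and $g=g_i(x^{(j)})$. For every $y$,
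$$\hat h_e(y)+b_e-h_e(y)=(\hat g_e-g_e)+\hat\beta_e(a_e-\hat a_e)+(g_e-h_e(a))+(\hat\beta_e-\beta_e)(y_e-a_e).$$
For $e\in\mathcal R_j$, (10) lets us apply Lemma 4.1(2). Together with (4), this gives
$$|\hat h_e(y)+b_e-h_e(y)|\le\xi_e+\widetilde O\big((\tau_j^{1/4}\omega_e+D_j)(\|y-y^\star\|+D_j)\big).\tag{12}$$
These resources have $\omega_e=O(\tau_j^{-1/3})$. Take $y=y^\star$, recall that $D_j=O(\tau_j^{-2/9})$, and substitute into (11). We obtain
$$\|v-y^\star\|=\widetilde O\big(\tau_j^{-1/3}+\tau_j^{-1/12-2/9}+\tau_j^{-4/9}\big)=\widetilde O(\tau_j^{-11/36}).\tag{13}$$

**Step 4: the step limit becomes inactive.** The point $u$ in step 6 of the algorithm lies between $z$ and $v$. Hence $\|u-y^\star\|\le\|z-y^\star\|+\|v-y^\star\|$. By (8) and (13),
$$D_{j+1}\le(1-\alpha)D_j+\widetilde O(\tau_j^{-1/4})\qquad(j_1\le j\le k).$$
For $j\in\{k-1,k\}$ we have $j-j_1\ge k/4-3$, so (7) gives $D_j=\widetilde O(\tau_j^{-1/4})$. In these two epochs, $\|z-v\|=\widetilde O(\tau_j^{-1/4})$ is at most $r_j$. Every player therefore sets $x_i^{(j+1)}=M(v)$.

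From now on write $\tau=\tau_k$, $K=K(\tau)$ and $\gamma=\gamma_k$, and let private quantities refer to epoch $k$. Since $11/36>3/10$, (13) gives
$$D_k,\ D_{k+1},\ \|v-y^\star\|\le\tau^{-3/10}.\tag{14}$$

**Step 5: the last update.** Fix a player $i$, and put $x_e=x^{(k)}_{i,e}$ and $x^+=x_i^{(k+1)}=M(v)$. For $y\in\{y^\star,x^+\}$, the remainder in (12) is $\widetilde O(\tau^{-1/20}\omega_e+\tau^{-3/5})$. By (6), this is at most $\omega_e$. Since $\kappa_e\ge1$, every $e\in\mathcal R_k$ satisfies
$$\hat h_e(y)-h_e(y)\le\xi_e-\omega_e\sqrt{\kappa_e},\qquad|\hat h_e(y)-h_e(y)|\le\xi_e+3\omega_e\sqrt{\kappa_e}.\tag{15}$$
Whenever $x_e\ge\gamma/m$, we have $\omega_e\sqrt K=O(\sqrt{K/(\tau\gamma)})=O(\gamma)$. Thus (11) gives
$$\|x^+-y^\star\|^2=O\Big(\gamma^2+\sum_{e\in\mathcal R_k}\xi_e^2\Big).\tag{16}$$

Next, let $u^+$ minimize $\langle h(x^+),\cdot\rangle$ over $\mathcal X$. By (14), $\|h(x^+)-g^\star\|_1\le s_k/2$, so $u^+$ is supported on $\mathcal R_k$. Expanding $x^+=M(v)$ gives
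$$\Gamma(x^+)\le\langle h(x^+),v-u^+\rangle+\mu_{k+1}\langle h(x^+),q-u^+\rangle+\gamma_{k+1}\langle h(x^+),w-u^+\rangle.$$
The second term is $O(\tau^{-1/2})$. By (2) and (10), the third is at most $2\gamma s_k=O(\tau^{-1/2})$. By (5), the first is at most $\langle h(x^+)-\hat h(x^+),v-u^+\rangle$, which we bound using (15).

For $e\in\mathcal R_k$, (14) gives $v_e\le x_e+2\tau^{-3/10}$. We have $x_e\sqrt{\kappa_e}\le\sqrt{x_e}$ by the definition of $\kappa_e$. Also $\tau^{-3/10}\sqrt K\le\sqrt{x_e}$, because $x_e\ge\tau^{-1/3}/(4m)$. Hence $v_e\le v_e\sqrt{\kappa_e}\le3\sqrt{x_e}$, and
$$\Gamma(x^+)\le O(\tau^{-1/2})+\sum_{e\in\mathcal R_k}\Big[3\sqrt{x_e}\,(\xi_e+3\omega_e)+(\xi_e-\omega_e\sqrt{\kappa_e})_+\Big].\tag{17}$$

**Step 6: expectations.** On $\mathcal A$, each $e\in\mathcal R_k$ satisfies $\mathcal J_e$ and $x_e\ge\gamma/m$. Enlarge the sums in (16) and (17) to all resources with these two properties, and condition on the history before epoch $k$. Integrating the tail bound of Lemma 4.1(1) gives
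$$\mathbb E[\xi_e^2\mathbf 1_{\mathcal J_e}]\le4\omega_e^2,\qquad\mathbb E[(\xi_e-\omega_e\sqrt{\kappa_e})_+\mathbf 1_{\mathcal J_e}]\le4\omega_e\exp(-\kappa_e).$$
For $x_e\ge\gamma/m$, we have $\omega_e^2=O(\gamma^2)$ and $\sqrt{x_e}\,\omega_e=O(\tau^{-1/2})$. Moreover,
$$\omega_e\exp(-\kappa_e)\le\omega_e\exp(-K)+\omega_e\exp(-1/x_e)=O\big(\tau^{-1/3}\exp(-K)+\tau^{-1/2}\big)=O(\varepsilon(\tau)).$$
Off $\mathcal A$, the squared distance is at most $nm$ and the exploitability is at most $m$. Using Lemma 4.2 on $\mathcal A$, we conclude that
$$\mathbb ED_{k+1}^2=O(d(\tau_k)^2),\qquad\mathbb E\operatorname{Expl}(x^{(k+1)})=O(\varepsilon(\tau_k)).$$

A round $t$ of epoch $k+1$ satisfies $\tau_k\le t=O(\tau_k)$. Admissibility then gives $d(\tau_k)=O(d(t))$ and $\varepsilon(\tau_k)=O(\varepsilon(t))$.

Each use of "large" above compares powers of $\tau$ whose exponents differ by a fixed amount. Only polynomially many initial rounds are therefore excluded, and they are covered by increasing $C$. Finally, $\sum_k\mathbb ED_k^2<\infty$, which proves almost-sure convergence. ∎

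## B The Sharp Constant on Two Links

*Proof of Theorem 3.4.* In this appendix, constants may depend on the fixed parameters, but not on $t$ or $\theta$.

Take $p=\{A\}$. Write $\pi_i=x_{i,B}$, and let $\bar\pi$ be the average of the $\pi_i$. Set $\phi=\theta/(2\lambda)$ and $\nu=\sigma/(2\lambda)\le1$. Then $\phi\in[0,\nu/2]$, each sign has mean $\phi/\nu$, and
$$g_{i,A}(x)-g_{i,B}(x)=2\lambda(\phi-a_{i,B}(x)).$$
Hence $y^\star_B=\phi$ and $\|x-x^\star\|^2=2\sum_i(\pi_i-\phi)^2$. Averaging the players' gains from moving to $B$ gives
$$\operatorname{Expl}(x)\ge2\lambda\big(\phi-(1+\phi)\bar\pi\big).\tag{18}$$
Define $u_\star$ by $u_\star^3=4\nu^2/(3n)$, so that $\Lambda^\star=2nu_\star^2$. We abbreviate $d=d(t)$ and $K=K(t)$.

**Lower bound.** Suppose that $\limsup\mathsf D(t)/d^2<2nu^2$ for some $u<u_\star$. For large $t$, the variables
$$X=\frac{\bar\pi^t}{ud},\qquad Y=\frac{N_t}{\frac32nutd}$$
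have $\mathbb E_0X\le1$ and $\mathbb E_0Y\le1$. Fix $\zeta\in(0,1)$ with $(1+3\zeta)u<u_\star$. Markov's inequality gives $\mathbb P_0(2X+Y\le3(1+\zeta))\ge\zeta/2$.

Round $X$ and $Y$ up to multiples of $\zeta$. On this event, the number of possible rounded pairs is bounded in terms of $\zeta$. So there are $x_0,y_0\ge0$ with $2x_0+y_0\le3(1+2\zeta)$ such that
$$\mathcal H=\{X\le x_0,\ Y\le y_0\}$$
has $\mathbb P_0(\mathcal H)\ge2c$, where $c>0$ depends only on $\zeta$.

Choose the game with $\phi=(x_0+\zeta)ud$. Put $\eta=\phi/\nu$ and $N=\frac32y_0nutd$. By the arithmetic–geometric mean inequality,
$$\tfrac12N\eta^2=y_0(x_0+\zeta)^2(u/u_\star)^3K\le\big((1+3\zeta)u/u_\star\big)^3K.$$

Generate the signs in advance, and let $S_l$ be the sum of the first $l$. The likelihood ratio of the history through round $t$ is
$$\frac{d\mathbb P_\theta}{d\mathbb P_0}=(1-\eta^2)^{N_t/2}\exp(S_{N_t}\operatorname{artanh}\eta).$$
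By Kolmogorov's inequality, $\max_{l\le N}|S_l|\le\sqrt{N/c}$ outside an event of $\mathbb P_0$-probability at most $c$. Since $N_t\le N$ on $\mathcal H$, $\eta\to0$ and $K\to\infty$, there is $c'>0$ such that, for large $t$,
$$\mathbb P_\theta(\mathcal H)\ge c\exp\big(-(1+o(1))\tfrac12N\eta^2-O(\sqrt K)\big)\ge\exp(-(1-c')K).$$
On $\mathcal H$, (18) gives $\operatorname{Expl}(x^t)\ge\lambda\zeta ud$ for large $t$. Therefore $\mathsf E(t)/\varepsilon(t)\to\infty$.

**Upper bound.** Fix $u>u_\star$. Let $\hat\phi_t$ be $\nu$ times the average of the signs seen before round $t$, projected onto $[0,\nu/2]$. Set it to zero if there are none. Every player chooses $B$ with probability
$$\pi^t=\min\{1,\hat\phi_t+b_t\},\qquad b_t=\min\{ud(t),\ t^{-1/2}/\hat\phi_t\},$$
where $1/0=\infty$.

Let $\xi_t=|\hat\phi_t-\phi|$. The maximal form of Hoeffding's inequality gives, for $N\ge1$,
$$\mathbb P(N_{t-1}\ge N,\ \xi_t>\zeta)\le2\exp\big(-N\zeta^2/(2\nu^2)\big).$$
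Integrating, for every deterministic $b\ge0$,
$$\mathbb E[\xi_t^2;\,N_{t-1}\ge N]=O(1/N),\qquad\mathbb E[(\xi_t-b)_+;\,N_{t-1}\ge N]=O\Big(N^{-1/2}\exp\Big(-\frac{Nb^2}{2\nu^2}\Big)\Big).\tag{19}$$

For large $s$, either $b_s=ud(s)$ or $\hat\phi_s\ge s^{-1/2}/(ud(s))\ge ud(s)$. In both cases $\pi^s\ge ud(s)$. Link $B$ is therefore used with conditional probability at least $(1-o(1))nu\,d(s)$. By (3) and $K\to\infty$, we have $\sum_{s<t}d(s)\sim\frac32td$. Chernoff's inequality then gives
$$N_{t-1}\ge N^\star:=\tfrac32(u_\star/u)^3nutd$$
with probability $1-O(t^{-2})$. Note that $N^\star(ud)^2/(2\nu^2)=K$.

By (19), $\mathbb E\xi_t^2=O(1/(td))=o(d^2)$. Since $|\pi^t-\phi|\le ud+\xi_t$, we obtain $\limsup\mathsf D(t)/d^2\le2nu^2$.

It remains to bound the exploitability. The played profile is symmetric, so
$$\operatorname{Expl}(x^t)\le(\phi-\pi^t)_++\pi^t(\pi^t-\phi)_+\le(\xi_t-b_t)_++\pi^t(\xi_t+b_t).\tag{20}$$
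Outside an event of probability $O(1/t)$, we have $N_{t-1}\ge N^\star$ and $\xi_s\le t^{-3/10}$ for all $s\in[t/2,t]$. We assume these bounds, take $t$ large, and distinguish two cases.

*Case $\phi\le t^{-1/4}$.* Here $b_t=ud$. By (19), the first term of (20) contributes $O(t^{-1/3}\exp(-K))=O(\varepsilon(t))$. The second is $O(t^{-1/4-3/10})=O(t^{-1/2})$.

*Case $\phi>t^{-1/4}$.* Here $\phi/2\le\hat\phi_s\le\pi^s\le2\phi$ for all $s\in[t/2,t]$. By Chernoff's inequality, $N_{t-1}\ge t\phi/8$ outside a further event of probability $O(1/t)$. Moreover,
$$b:=\min\{ud,\ t^{-1/2}/(2\phi)\}\le b_t\le2t^{-1/2}/\phi.$$
By (19), the second term of (20) contributes $O(\phi(t\phi)^{-1/2}+t^{-1/2})=O(t^{-1/2})$. For the first term,
$$t\phi b^2\ge\min\{u^2t^{1/12},\ 1/(4\phi)\}=\Omega(\phi^{-1/3}).$$
It therefore contributes $O\big((t\phi)^{-1/2}\exp(-\Omega(\phi^{-1/3}))\big)=O(t^{-1/2})$.

Thus $\mathsf E(t)=O(\varepsilon(t))$ for every $u>u_\star$. Letting $u\downarrow u_\star$ completes the proof. ∎
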